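# The number of invariant genes needed to normalize arrays that share no common distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantile normalization removes an unknown increasing distortion from each array by assuming that all arrays have the same underlying distribution. It is biased when they do not, as for mixtures with varying weights. We determine how much the arrays must share instead. We observe $n$ independent genes on a fixed number $m\ge2$ of arrays, with arbitrary distortions and arbitrary continuous marginals. An unknown subset of the genes, of expected size $k\le n/2$, is invariant up to an error $\sigma$ on the quantile scale. The other genes have a bounded copula density. We prove that the minimax normalization error has order $\min\{1,\sigma+k^*/k\}$, where $k^*=(n/\log^{m-1}n)^{1/m}$ if $\sigma\le n^{-a}$ for some fixed $a>1/m$, and $k^*=n\sigma^{m-1}$ if $\sigma\ge n^{-1/m}$. In the first range, a rank-based algorithm of quadratic cost attains this rate. It succeeds even when the invariant genes are outnumbered by rank-invariant sets formed by chance. In both ranges, differentially expressed genes can be consistently recognized if and only if $k/k^*\to\infty$.

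**Keywords:** Invariant set; Longest increasing subsequence; Microarray data analysis; Minimax rate; Normalization; Spacings; Warping

## 1. Introduction

The intensities read on a microarray are distorted versions of the expression levels, and the distortion changes from one array to the next. Before genes are compared, one must decide which intensities on different arrays represent the same level. The quantile normalization of Bolstad et al. [6] decides that equal ranks do. This is correct when the expression levels have the same distribution on every array.

Gallón, Loubes and Maza [12] studied this method in a warping model and proved its consistency and asymptotic normality. Their target is a Wasserstein barycenter, whose estimation has been studied further since; see, for example, [4,16]. They also showed by simulation that the method breaks down for mixtures whose weights vary across arrays, and they proposed another reference distribution, selected by manifold embedding. If the change of weights is biological, however, no choice of reference repairs the comparison of genes, because equal ranks are still matched. The marginal distributions alone cannot separate a change of weights from a distortion.

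In practice this difficulty is met by looking for *invariant genes*, whose expression does not change, and aligning the arrays on them [7,14,15,17]. These genes are not known in advance. They are usually sought as a large set that is ranked in nearly the same order on all arrays. This raises a basic question: how many invariant genes does normalization require?

Chance suggests an answer. Among $n$ genes ranked independently on $m$ arrays, the largest set ranked in the same order everywhere has size of order $n^{1/m}$ [5]. For $m=2$ this is the longest increasing subsequence. The closest statistical work, on curves hidden in uniform clutter, also operates at the number of background points that a curve can collect by chance [2,3]. For paths in a planar lattice of Gaussian variables, logarithmically weaker signals can be detected [1,8]. Those tests accumulate small excesses over a known background mean, which is unavailable here.

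In this paper we find the minimax error of normalization, up to constant factors. The number of arrays is fixed, the genes are independent, and the non-invariant genes have a bounded copula density. When the invariant genes are measured precisely enough, the critical number of them is not $n^{1/m}$ but

$$\left(\frac{n}{\log^{m-1}n}\right)^{1/m},\qquad\text{for every }m\ge2 .$$

The optimal method scores a set of genes by the product of its spacings rather than by its size. When the measurement error $\sigma$ is at least $n^{-1/m}$, the critical number is $n\sigma^{m-1}$, and a largest nearly rank-invariant set is optimal.

Several tools are borrowed. Sums of logarithms of spacings are classical [9]. Our doubling construction is in the spirit of the multiscale iteration of Chatterjee and Zeitouni [8]. The lower bound follows Arias-Castro et al. [1] in using an unpredictable random path, here a Gaussian variant of that of Häggström and Mossel [13]. It also uses fractional moments, as in the theory of disordered systems [10].

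Section 2 describes the model. Section 3 presents the estimators and bounds their risk, and Section 4 shows that they are optimal. Section 5 treats the identification of differentially expressed genes, and Section 6 concludes. The proofs are in Appendix A.

## 2. Statistical model for warped arrays with invariant genes

The intensity of gene $j$ on array $i$ is

$$X_{ij}=H_i(Z_{ij}),\qquad i=1,\dots,m,\quad j=1,\dots,n, \tag{1}$$

where $Z_{ij}$ is the expression level and $H_i$ is an unknown increasing homeomorphism of $\mathbb R$. Random warping functions independent of the levels, as in [12], are covered by conditioning on them. The vectors $X_j=(X_{1j},\dots,X_{mj})$ are i.i.d. with law

$$P=(1-\varepsilon)Q+\varepsilon\Lambda,\qquad 0<\varepsilon\le1/2. \tag{2}$$

Genes drawn from $\Lambda$ are *invariant*, and those drawn from $Q$ are *variable*, or differentially expressed. The labels are not observed. We put $k=n\varepsilon$.

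The marginal distribution functions $F_i$ of $P$ are assumed continuous. Write $F(x)=(F_1(x_1),\dots,F_m(x_m))$. Throughout, $|\cdot|$ and $\operatorname{dist}$ refer to the $\ell^1$ norm, and inequalities between vectors hold coordinatewise.

A *curve* in $[-\infty,\infty]^m$, or in $[0,1]^m$, is a continuous nondecreasing path from the lowest corner to the highest. A normalization is a curve in the space of intensities: the $m$ coordinates of each of its points are declared to represent the same level. The correct normalization is the closure $\mathcal C$ of $\{(H_1(z),\dots,H_m(z)):z\in\mathbb R\}$. Averaging the coordinates along $\mathcal C$ gives the scale $m^{-1}\sum_iH_i$ of the structural expectation [11,12].

We make two assumptions.

**A1.** $Q\le B\,Q_1\otimes\dots\otimes Q_m$, where the $Q_i$ are the marginals of $Q$. That is, the variable genes have a copula density bounded by $B$.

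**A2.** $\operatorname{dist}(F(x),F(\mathcal C))\le\sigma$ for $\Lambda$-almost every $x$, where $0\le\sigma\le1$.

Assumption A2 holds with $\sigma=0$ if $Z_{1j}=\dots=Z_{mj}$ for the invariant genes. No smoothness is required of the $H_i$, of the marginals, or of the law of the invariant levels.

The loss of a normalization $\hat{\mathcal C}$ is the mean misalignment that it leaves on an invariant gene, in quantile units:

$$\ell(\hat{\mathcal C})=\int\operatorname{dist}\big(F(x),F(\hat{\mathcal C})\big)\,d\Lambda(x). \tag{3}$$

The minimax risk is $\mathcal R_n(\varepsilon,\sigma)=\inf_{\hat{\mathcal C}}\sup\mathbf E\,\ell(\hat{\mathcal C})$, where the supremum is over all models (1)–(2) satisfying A1 and A2.

Let $\Phi_i$ be the distribution function of $Z_{ij}$. Then $F(\mathcal C)$ is traced by $(\Phi_1(z),\dots,\Phi_m(z))$. For quantile normalization, with any reference distribution, $F(\hat{\mathcal C})$ converges to the diagonal. For a fixed model with $\sigma=0$, its loss therefore tends to zero only if the $\Phi_i$ agree at almost every invariant level. This typically fails for mixtures with different weights.

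We fix $m\ge2$, $B>1$ and $a>1/m$, and write $L=\log n$. The positive constants $c,C$ depend only on $(m,B,a)$, as does the meaning of "$n$ large". We consider two ranges of noise, and define

$$k^*=\begin{cases}(n/L^{m-1})^{1/m}&\text{if }\sigma\le n^{-a}\quad\text{(small noise)},\\[2pt] n\sigma^{m-1}&\text{if }\sigma\ge n^{-1/m}\quad\text{(large noise)}.\end{cases} \tag{4}$$

These ranges cover $\sigma=0$ and, for a suitable $a$, every negative power of $n$.

## 3. Normalization by the product of spacings

Let $R_j\in[0,1]^m$ be the vector of within-array ranks of gene $j$, divided by $n$, and let $\tau=\max(\sigma,L^2/n)$.

*Small noise.* Decreasing $a$ if necessary, assume $a\le3/(2m)$. Put

$$b=\frac{a-1/m}{4},\qquad\delta=n^{b-a},\qquad\lambda=A\,(nL)^{1/m},$$

where $A$ is a sufficiently large constant. Order the genes by their rank sums $|R_j|$, breaking ties by index. A subsequence $j_1,\dots,j_q$ of this ordering is *admissible* if $R_{j_{l+1}}\ge R_{j_l}-12\tau$ for every $l$. With the conventions $R_{j_0}=(0,\dots,0)$ and $R_{j_{q+1}}=(1,\dots,1)$, its score is

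$$-\sum_{l=0}^{q}\log\Big(\lambda\big(|R_{j_{l+1}}-R_{j_l}|+\delta\big)\Big). \tag{5}$$

Select an admissible subsequence of maximal score. This is a longest path problem in an acyclic graph and costs $O(mn^2)$ operations. Let $\hat{\mathcal C}$ be any curve through the coordinatewise running maxima of $X_{j_1},\dots,X_{j_q}$.

*Large noise.* Choose a totally ordered subset of $\{0,1/n,\dots,1\}^m$ that maximizes the number of $R_j$ within distance $3\sigma$ of it. Convert its points to intensities through the order statistics of each array, sending $0$ to $-\infty$. Let $\hat{\mathcal C}$ be any curve through the resulting points.

Neither estimator uses $\varepsilon$.

**Theorem 1.** *Under A1 and A2, for $n$ large, every $\varepsilon\in(0,1/2]$ and every $\sigma$ in either range of (4),*

$$\mathbf E\,\ell(\hat{\mathcal C})\le C\min\{1,\ \sigma+k^*/k\}.$$

The small noise case rests on the following property of random points on a line. Among $N$ points with mean spacing one, there is a subset of about $\log N$ points whose spacings have geometric mean $O(1/\log N)$. The subset is a hierarchy of pairs of pairs, spread over many scales.

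**Proposition 1.** *Let $\gamma\ge2^{10}$ be a power of two, $N=2^\gamma$ and $p=\gamma/128$. With probability at least $1/5$, a Poisson process of unit rate on $[0,N]$ contains points $v_1<\dots<v_p$ such that*

$$\min_l\,(v_{l+1}-v_l)\ge N^{-2}\qquad\text{and}\qquad\prod_{l=1}^{p-1}(v_{l+1}-v_l)\le(8/p)^{p-1}.$$

This explains the value of $k^*$. Invariant genes lie on a curve, so they form sequences with geometric mean spacing of order $1/(kL)$. Equally long sequences of variable genes, which are spread in $m$ dimensions, reach only $(nL)^{-1/m}$. The two quantities are equal at $k=k^*$.

## 4. Optimality

**Theorem 2.** *For $n$ large, every $\varepsilon\in(0,1/2]$ and every $\sigma$ in either range of (4),*

$$\mathcal R_n(\varepsilon,\sigma)\ge c\min\{1,\ \sigma+k^*/k\}.$$

*The bound still holds if $\Phi_1,\dots,\Phi_m$ are required to be mixtures of the same $m$ unknown components, with all weights at least $c$.*

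Thus varying mixture weights, the source of failure singled out in [12], already produce the full difficulty of the problem when the components are unspecified. The theorem relies on a random curve on which a small multiple of $k^*$ exactly invariant genes leave no reliable trace. Let $\mathrm U$ denote the uniform law on $[0,1]^m$.

**Proposition 2.** *Let $\mathcal B=x^0+[0,0.03]^m\subset[0,1]^m$. There are $c_0>0$ and, for $n$ large, a random probability $\mu$ with marginal densities at most $400$, carried by an arc in $\mathcal B$ along which each coordinate is a function of the first with slope in $[1/2,3/2]$, such that the following holds. Let $n'\le n$ and $n\varepsilon'\le c_0(n/L^{m-1})^{1/m}$. Given $\mu$, draw $n'$ independent points from $(1-\varepsilon')\mathrm U+\varepsilon'\mu$. Then:*

*(a) the law of the sample is within $1/4$ of $\mathrm U^{\otimes n'}$ in total variation;*

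*(b) every set $S$ built from the sample with $\mathbf E\,\mathrm U(S)\le c_0$ satisfies $\mathbf E\,\mu(S)\le3/4$.*

The largest rank-invariant set does not attain the rate when $\sigma=0$. Take $Q=\mathrm U$ and $k=o(n^{1/m})$. By [5], the largest totally ordered subset of $n$ uniform points has size $(c_m+o_P(1))n^{1/m}$, with $c_m>0$. A totally ordered set containing a point within $h$ of $u$ lies in two boxes, so its size is at most

$$c_mn^{1/m}\Big[\prod_i(u_i+h)^{1/m}+\prod_i(1-u_i+h)^{1/m}+o_P(1)\Big].$$

By the inequality of arithmetic and geometric means, the bracket is less than one if $u$ is off the diagonal and $h$ is small. By compactness, the largest set concentrates on the diagonal, wherever the true curve lies. For $k^*\ll k\ll n^{1/m}$ it therefore repeats the error of quantile normalization, while the estimator based on (5) is consistent.

## 5. Application to the identification of differentially expressed genes

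A decision rule is a set $S_n\subset\mathbb R^m$ built from the data. A gene is declared differentially expressed when its intensities fall outside $S_n$. For a new gene from the same arrays, the two error probabilities are $\Lambda(S_n^c)$ and $Q(S_n)$.

**Corollary 1.** *Let $\varepsilon\le1/2$ and $\sigma$ depend on $n$, with $\sigma$ in either range of (4). The following are equivalent:*

*(i) $k/k^*\to\infty$;*

*(ii) $\mathcal R_n(\varepsilon,\sigma)\to0$;*

*(iii) some rule satisfies $\mathbf E[\Lambda(S_n^c)+Q(S_n)]\to0$, uniformly over the models satisfying A1 and A2.*

## 6. Conclusions

In model (1)–(2), a common distribution can be replaced by a vanishing and unlabeled fraction of invariant genes. Theorems 1 and 2 give the order of the number required and of the error that remains. With small noise, this number lies below the size of chance rank-invariant sets by a factor $(\log n)^{1-1/m}$.

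The results concern orders of magnitude for fixed $m$, and the constants have not been optimized for use at realistic $n$. The narrow window $\sigma=n^{-1/m-o(1)}$ between the two ranges is not resolved. There, monotonicity in $\sigma$ only places the threshold between $(n/L^{m-1})^{1/m}$ and $n^{1/m}$.

## Appendix A

Two points of a curve in $[0,1]^m$ satisfy $|y-y'|=\big||y|-|y'|\big|$. For $r\le1$, the points within $r$ of a curve have volume at most $Cr^{m-1}$.

Put $W_j=F(X_j)$. Each marginal of $Q$ is at most twice that of $P$. So, by A1, the vector $W_j$ of a variable gene has density at most $2^mB$.

Let $G_i$ be the empirical distribution function of the uniform sample $W_{i1},\dots,W_{in}$, and let $G=(G_1,\dots,G_m)$ act coordinatewise. Almost surely, $G_i\circ F_i$ is the empirical distribution function of array $i$, and $R_j=G(W_j)$. Since $\tau\ge L^2/n$, Chernoff's bound for the intervals with endpoints in $n^{-1}\mathbb Z$ shows that, with probability at least $1-n^{-2}$,

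$$\tfrac12|x-x'|-\tau/m\le|G_i(x)-G_i(x')|\le2|x-x'|+\tau/m\qquad\text{for all }i\text{ and }x,x'\in[0,1]. \tag{A.1}$$

### Proof of Proposition 1

Let $p=2^J$ and $\gamma_j=\gamma2^{-j}$, so that $\gamma_J=128$. Define

$$\ell_1=2,\quad\ell_{j+1}=2^{\gamma_j}\ell_j,\qquad\theta_1=1/8,\quad\theta_{j+1}=2^{-13}\gamma_j^2\theta_j^2 .$$

Then $\ell_J\le N$. Let $\Pi_j$ be the smallest product of spacings of a set of $2^j$ Poisson points in an interval of length $\ell_j$, with $\Pi_j=\infty$ if there are fewer points. We prove by induction on $j\le J$ that

$$\mathbf P\Big(\Pi_j\le\frac{u}{\ell_j\theta_j}\Big)\ge u\qquad\text{for }2^{-\gamma_j}\le u\le1/4. \tag{A.2}$$

For $j=1$, the first point falls in $[0,1]$ and the next follows within $4u$ with probability at least $(1-e^{-1})^2\,4u\ge u$.

Assume (A.2) for some $j<J$, so that $\gamma_j\ge256$. Divide an interval of length $\ell_{j+1}$ into $M=2^{\gamma_j}$ cells of length $\ell_j$. Represent the values of $\Pi_j$ in these cells as quantile transforms of independent uniform variables $U_1,\dots,U_M$. For each of the $\gamma_j/8$ integers $\alpha\in(7\gamma_j/8,\gamma_j]$, say that cell $i$ has type $\alpha$ if $2^{-\alpha-1}<U_i\le2^{-\alpha}$. By (A.2), such a cell contains $2^j$ points with product of spacings at most $2^{-\alpha}/(\ell_j\theta_j)$.

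Fix $u\in[2^{-\gamma_j/2},1/4]$ and put $z=2^{12}u/(M\gamma_j^2)$. Any two types satisfy $1\le z2^{\alpha+\alpha'}\le M/2$. Let $Y$ count the pairs of cells $i<i'$, with $i\le M/2$, that have types $\alpha,\alpha'$ with $i'-i\le z2^{\alpha+\alpha'}$. Then

$$\mathbf EY=\frac M2\sum_{\alpha,\alpha'}2^{-\alpha-\alpha'-2}\lfloor z2^{\alpha+\alpha'}\rfloor\ge\frac{Mz\gamma_j^2}{1024}=4u .$$

Given the types in a counted pair, a member of type $\alpha$ belongs on average to at most

$$\sum_{\alpha''}2z2^{\alpha+\alpha''}2^{-\alpha''-1}\le\gamma_jzM/8\le1/2$$

other counted pairs. Disjoint pairs are independent. Hence $\mathbf EY^2\le(\mathbf EY)^2+2\mathbf EY$, and

$$\mathbf P(Y>0)\ge\frac{\mathbf EY}{\mathbf EY+2}\ge u .$$

Joining the two sets of a counted pair adds one spacing, of length at most $2(i'-i)\ell_j$. The resulting product is at most $2z/(\ell_j\theta_j^2)=u/(\ell_{j+1}\theta_{j+1})$. This completes the induction.

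The numbers $y_j=2^{-15}\gamma_j^2\theta_j$ satisfy $y_{j+1}=y_j^2$ and $y_1=(p/8)^2$. Therefore $\theta_J=2(p/8)^p$. As $p\ge8$, (A.2) gives $\Pi_J\le(8/p)^{p-1}$ with probability at least $1/4$. Finally, two Poisson points of $[0,N]$ lie within $N^{-2}$ of each other with probability at most $1/N$. □

### Proof of Theorem 1 for small noise

The loss is at most $m$, so we may assume $k\ge k^*$ and discard events of probability $O(n^{-2})$. In particular we assume (A.1). We have $\tau\le n^{-a}=n^{-b}\delta$, and each term of the score (5) lies in $[-L,L]$.

*Step 1: pairs of invariant genes.* Call $t_j=|W_j|$ the *height* of gene $j$. For invariant genes $j,j'$, A2 and (A.1) give

$$|W_j-W_{j'}|\le|t_j-t_{j'}|+4\tau,\qquad|R_j-R_{j'}|\le2|t_j-t_{j'}|+9\tau. \tag{A.3}$$

Moreover, if $j$ precedes $j'$ in the ordering, then

$$R_{j'}\ge R_j-12\tau,\qquad t_{j'}\ge t_j-16\tau. \tag{A.4}$$

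To see this, take $y,y'\in F(\mathcal C)$ within $\tau$ of $W_j,W_{j'}$. Then $G(y),G(y')$ are within $3\tau$ of $R_j,R_{j'}$. If $y'\ge y$, (A.4) is immediate. Otherwise $y'\le y$, so $|G(y)-G(y')|=|G(y)|-|G(y')|\le6\tau$. By (A.1), $|y-y'|\le14\tau$, and (A.4) follows again.

In particular, every subsequence of invariant genes is admissible.

*Step 2: runs of variable genes.* Define

$$\kappa(w)=\Big(\frac{2}{\lambda(|w|+\delta)}\Big)^{m}\Big(1+\frac\delta\tau\,\mathbf 1\{\min_i|w_i|\le26\tau\}\Big).$$

The integral of $(|w|+\delta)^{-m}$ is at most $CL$ over $[-1,1]^m$, and at most $C\tau/\delta$ over each slab $\{|w_i|\le26\tau\}$. For a variable gene $j$ and $A$ large enough, it follows that

$$\sup_{w\in[0,1]^m}\mathbf E\,\kappa(W_j-w)\le CL\lambda^{-m}\le\frac1{2n}.$$

Consider all sequences $w_0,w_1,\dots,w_q$ in which $w_0$ is the origin or the vector $W_j$ of an invariant gene, and $w_1,\dots,w_q$ are the vectors of distinct variable genes. Given the labels and the invariant genes, the sum of $\prod_l\kappa(w_l-w_{l-1})$ over these sequences has expectation at most $(n+1)\sum_{q\ge0}2^{-q}$. By Markov's inequality we may assume that

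$$\prod_{l=1}^q\kappa(w_l-w_{l-1})\le n^3\qquad\text{for all such sequences.} \tag{A.5}$$

The *anchors* are the selected invariant genes together with the two corners of the cube. A *run* is the part of the selected sequence between two consecutive anchors. For a run, let $\mathcal S$ be the score of all its steps except the last, and let $\nu$ be the number of those steps in which some rank decreases.

By (A.1), each step satisfies $|\Delta R|+\delta\ge(|\Delta W|+\delta)/2$, and a decrease in coordinate $i$ forces $|\Delta W_i|\le26\tau$. So (A.5) gives

$$m\mathcal S+\nu bL\le3L .$$

In particular, **every run has total score at most $3L$.**

Deleting the variable genes of a run preserves admissibility, by (A.4). By optimality, the run therefore has total score at least $-L$. Hence $\mathcal S\ge-2L$ and $\nu\le C$. It follows that the rank vector of a selected variable gene exceeds that of the next anchor by at most $C\tau$ in each coordinate. Together with (A.4), this shows that the running maximum of the ranks at an anchor is within $C\tau$ of that anchor. By (A.1),

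$$\operatorname{dist}(W_j,F(\hat{\mathcal C}))\le C\tau\qquad\text{for every anchor }j. \tag{A.6}$$

*Step 3: invariant sequences of high score.* Write the heights of the invariant genes as $\varphi(u_j)$, where $\varphi:[0,k/2]\to[0,m]$ is the rescaled quantile function of the height under $\Lambda$, and the $u_j$ are i.i.d. uniform on $[0,k/2]$. Except with probability $2e^{-ck}$, the number of invariant genes exceeds an independent Poisson variable of mean $k/2$. We may thus assume that the $u_j$ contain a Poisson process of unit rate.

Apply Proposition 1 with the largest $\gamma$ such that $N\le n^b$. Then $p\ge cL$. Let $K$ be a constant to be chosen, and put

$$s=\frac1{Kk^*},\qquad\psi(u)=\varphi(u)+su .$$

Cut $[0,k/2]$ into blocks of length $2N$ and a remainder. A block is *dense* if $\varphi$ increases by at most $2Ns$ on it. It is *successful* if it contains Poisson points $u_1<\dots<u_p$, with spacings at least $N^{-2}$, such that

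$$\prod_{l=1}^{p-1}\big(\psi(u_{l+1})-\psi(u_l)\big)\le(64s/p)^{p-1}. \tag{A.7}$$

We claim that a dense block is successful with probability at least $1/10$. Take the block to be $[0,2N]$, and let $\vartheta$ be an independent uniform variable on $[0,N]$. The process on $[\vartheta,\vartheta+N]$, translated to $[0,N]$, is Poisson and independent of $\vartheta$. With probability at least $1/5$ it contains points $v_l$ as in Proposition 1. Given these points,

$$\mathbf E\,\frac{\psi(\vartheta+v_{l+1})-\psi(\vartheta+v_l)}{v_{l+1}-v_l}\le\frac{\psi(2N)-\psi(0)}N\le4s .$$

With conditional probability at least $1/2$, the arithmetic mean of these $p-1$ ratios is at most $8s$, and so is their geometric mean. This gives (A.7) and proves the claim.

The blocks are independent. We may therefore assume that, in the ordered list of dense blocks, any $\lceil L^2\rceil$ consecutive ones include a successful block.

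List the $p$ genes of a successful block in the order used by the algorithm. By (A.4), any inversion of their heights has size at most $16\tau$. So the $l$th gene has height within $16\tau$ of $\varphi(u_l)$. By (A.3), the $l$th step satisfies

$$|\Delta R|+\delta\le2\big(\varphi(u_{l+1})-\varphi(u_l)\big)+C\delta\le2\big(\psi(u_{l+1})-\psi(u_l)\big),$$

because $sN^{-2}\ge n^{-1/m-2b}/K$ and $\delta=n^{-1/m-3b}$. Since $\lambda=Ak^*L$, these $p-1$ steps have total score at least

$$(p-1)\log\frac{p}{128\lambda s}=(p-1)\log\frac{Kp}{128AL}.$$

We fix $K$ so large that this is at least $6L$.

*Step 4: the loss.* The heights of the anchors, which include $0$ and $m$, divide $[0,m]$ into intervals. Let $(t,t')$ be one of them, and let $d=t'-t$.

The interval $\varphi^{-1}([t+20\tau,t'-20\tau])$ contains no successful block. Indeed, by (A.4), the $p$ genes of such a block would all lie between the same two consecutive anchors in the ordering. Substituting them for the variable genes of that run gives an admissible sequence. The new part scores at least $6L-2L>3L$, contradicting optimality.

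This interval thus contains at most $L^2$ dense blocks and at most $d/(2Ns)$ other blocks. Hence the $\Lambda$-probability of a height in $[t+20\tau,t'-20\tau]$ is at most

$$\frac2k\Big(2N(L^2+2)+Kk^*d\Big)\le\frac{Ck^*}k,$$

where we used $N\le n^{1/(8m)}$ and $d\le m$.

The first inequality in (A.3) also applies to a new draw from $\Lambda$, and to the corners. With (A.6), it shows that a new draw is within $d+C\tau$ of $F(\hat{\mathcal C})$ if its height is in $[t+20\tau,t'-20\tau]$. It is within $C\tau$ if its height is within $20\tau$ of that of an anchor. The lengths $d$ sum to $m$, so $\ell(\hat{\mathcal C})\le C(\tau+k^*/k)$. Finally, $\tau\le\sigma+L^2/n\le\sigma+k^*/k$. □

### Proof of Theorem 1 for large noise

Here $\tau=\sigma$ and $k^*\ge\max(1/\sigma,n^{1/m})$. Partition the cube by a grid of mesh $\sigma$. The *tube* of a curve is the set of points within $8\sigma$ of the cells that it meets. Those cells form a monotone sequence of length at most $C/\sigma$. Hence there are at most $e^{C/\sigma}$ tubes, each of volume at most $C\sigma^{m-1}$.

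By Chernoff's bound and a union bound, for suitable constants $C_1,C_2$ the following hold for all tubes $T$, except with probability $2e^{-k^*}$:

- At most $C_1k^*$ variable genes have $W_j\in T$.
- If $k\Lambda(F^{-1}(T^c))>C_2k^*$, more than $C_1k^*$ invariant genes have $W_j\notin T$.

Assume also (A.1). The rank vectors of all invariant genes lie within $3\sigma$ of the totally ordered set $G(F(\mathcal C))$. So the maximizer collects at least as many genes as there are invariant genes. By (A.1), the collected genes have $W_j$ in the tube $\hat T$ of $F(\hat{\mathcal C})$. By the first property, at most $C_1k^*$ invariant genes lie outside $\hat T$. By the second, $\Lambda(F^{-1}(\hat T^c))\le C_2k^*/k$. Every point of $\hat T$ is within $C\sigma$ of $F(\hat{\mathcal C})$, which proves the bound. □

### Proof of Proposition 2

*Step 1: a Gaussian path.* Let $\xi_J$ be independent standard Gaussian variables, indexed by the dyadic intervals $J\subset[0,1]$ of length at least $n^{-3}/4$. Put

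$$D(x)=L^{-1/2}\sum_J\xi_J\,|J\cap[0,x]| .$$

There are $O(L)$ dyadic levels, so $\mathbf E\int_0^1|D'|\le C$.

Let $x_1<\dots<x_q$ be points of $[0,1]$ whose gaps $I_v=[x_v,x_{v+1}]$ have lengths $r_v\ge n^{-3}$. List the gaps by decreasing length, breaking ties by position. The *guards* of a gap are the nearest earlier gaps on its left and on its right, when they exist. Let $\bar r_v$ be the length of the shorter guard of $I_v$, or $1$ if it has none. Set

$$\omega(x)=\prod_{v=1}^{q-1}\frac{\sqrt L}{r_v\sqrt{1+\log(\bar r_v/r_v)}} .$$

Extend $\omega$ symmetrically to unordered points, and by zero when two points are closer than $n^{-3}$.

We claim that the increments of $D$ over the gaps have joint density at most $C^q\omega(x)$. In each gap $I_w$ choose a dyadic interval $J_w$ with $|J_w|\ge r_w/4$. Fix $v$, and define a vector $h=(h_J)$ as follows.

Put $h_J=1$ for the dyadic intervals $J\supseteq J_v$ of length at most $\bar r_v$. Their number $t$ is at least $\frac12(1+\log(\bar r_v/r_v))$. Their total length is at most $2\bar r_v$, and they overlap no earlier gap other than the guards of $I_v$. For each guard $I_w$, we can therefore choose $h_{J_w}\in[-8,0]$ so that $\sum_Jh_J|J\cap I_w|=0$. All other entries of $h$ are zero.

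The Gaussian variable $\sum_Jh_J\xi_J$ is then independent of the increments over all earlier gaps. Its variance is at most $t+128$, and its covariance with the increment over $I_v$ is at least $L^{-1/2}tr_v/4$. By the Cauchy–Schwarz inequality, the conditional standard deviation of that increment, given the earlier ones, is at least $cr_v\sqrt{t/L}$. Multiplying the bounds on the conditional densities proves the claim.

We also need

$$\int_{x_1<\dots<x_q}\omega(x)\,dx\le(CL)^{q-1}. \tag{A.8}$$

Make each gap a child of its later guard. This defines a binary tree, the Cartesian tree of $(r_v)$, with at most $4^{q-1}$ possible shapes. Except at the root, $\bar r_v$ is the length of the parent of $v$. For a fixed shape, integrate the lengths from the leaves to the root. Each integration contributes at most

$$\int_{n^{-3}}^{\bar r}\frac{\sqrt L\,dr}{r\sqrt{1+\log(\bar r/r)}}\le2\sqrt{L(1+3L)},$$

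which proves (A.8).

*Step 2: the measure $\mu$.* Let $D_2,\dots,D_m$ be independent copies of $D$, and let $g=\sum_i|D_i'|$. Choose a constant $A_1$ such that the event $\{\int_0^1g\le A_1/4\}$ has probability at least $1/2$, and condition on this event.

Let $E\subset[0,1]$ be the set where the uncentered maximal function of $g$ is at most $A_1$. By the Hardy–Littlewood inequality, $E$ has measure at least $1/2$. Each $D_i$ is $A_1$-Lipschitz on $E\cup\{0\}$, and this restriction has an $A_1$-Lipschitz extension to $[0,1]$.

Let $\zeta_2,\dots,\zeta_m$ be independent uniform variables on $[0,1]$. Given the $D_i$ and $\zeta_i$, let $\mu$ be the law of

$$x^0+\frac1{100}\Big(x,\ x+\zeta_2+\frac{D_2(x)}{2A_1},\ \dots,\ x+\zeta_m+\frac{D_m(x)}{2A_1}\Big),\qquad x\text{ uniform on }E.$$

This measure has the required support and marginal densities. We call $x$ the *abscissa* of the point.

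Consider $q$ draws from $\mu$. The joint law of the $D_i$, the $\zeta_i$ and the abscissas is at most $2^{q+1}$ times the law in which the $D_i$ are unconditioned and the abscissas are independent and uniform on $[0,1]$. The shifts $\zeta_i$ give the first point a bounded density, and Step 1 controls the increments. So, on the set where the abscissas are $n^{-3}$-separated, the $q$ draws have joint density at most

$$C^q\,\omega(x)^{m-1}. \tag{A.9}$$

*Step 3: proof of (a).* Let $I$ be the set of indices drawn from $\mu$. Let $\Omega_1$ be the event that their abscissas are $n^{-3}$-separated. Then $\mathbf P(\Omega_1^c)\le2/n$. The law of the sample, restricted to $\Omega_1$, has density

$$f(X)=\sum_{I'}\mathbf P(I=I')\,f_{I'}(X_{I'}),$$

where $f_{I'}$ is the sub-probability density of $|I'|$ separated draws from $\mu$.

Condition on $I$ and $X_I$, and integrate out the other points, which are uniform. For a term with $I'\cap I=V$, the integral of $f_{I'}$ is bounded by (A.9) at $x_V$, or by $1$ if $V$ is empty. The weights of these terms sum to at most $\varepsilon'^{|V|}$. Hence, almost surely on $\Omega_1$,

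$$\mathbf E[f(X)\mid I,X_I]\le1+\Sigma,\qquad\Sigma=\sum_{\emptyset\ne V\subset I}(C\varepsilon')^{|V|}\,\omega(x_V)^{m-1}.$$

Let $\beta=1/(m-1)\le1$. Subadditivity of $y\mapsto y^\beta$ and (A.8) give

$$\mathbf E\,\Sigma^\beta\le\sum_{q\ge1}\binom nq\varepsilon'^q(C\varepsilon')^{q\beta}\,2^q\,q!\,(CL)^{q-1}\le\sum_{q\ge1}\big(Cn\varepsilon'^{1+\beta}L\big)^q. \tag{A.10}$$

The hypothesis on $\varepsilon'$ says exactly that $n\varepsilon'^{1+\beta}L\le c_0^{1+\beta}$. So, for any given $\eta>0$, the event $\Omega_2=\Omega_1\cap\{\Sigma\le\eta\}$ has probability at least $1-\eta$ when $c_0$ is small and $n$ is large.

The law of the sample restricted to $\Omega_2$ has a density $\tilde f\le f$, and

$$\int\tilde f^2\le\int f\tilde f=\mathbf E[f(X)\mathbf 1_{\Omega_2}]\le1+\eta .$$

Therefore $\int(\tilde f-1)^2\le3\eta$, and the total variation distance is at most $\eta+\sqrt{3\eta}$. Taking $\eta=1/100$ proves (a).

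*Step 4: proof of (b).* Add a point $X_0$ that is always drawn from $\mu$, and repeat Step 3 for the enlarged sample. The bound $1+\Sigma$ becomes

$$\Sigma_0=C\sum_{V\subset I}(C\varepsilon')^{|V|}\,\omega(x_{V\cup\{0\}})^{m-1}.$$

As in (A.10),

$$\mathbf E\,\Sigma_0^\beta\le C\sum_{q\ge0}(q+1)\big(Cc_0^{1+\beta}\big)^q\le C,$$

uniformly over small $c_0$. Hence there is an event of probability at least $1/2$ on which the enlarged sample has a density of $L^2$ norm at most $C$.

Under the uniform law, the event $\{X_0\in S,\ \mathrm U(S)\le\eta\}$ has probability at most $\eta$. By the Cauchy–Schwarz and Markov inequalities,

$$\mathbf E\,\mu(S)=\mathbf P(X_0\in S)\le\tfrac12+C\sqrt\eta+c_0/\eta .$$

Choosing $\eta$ small, and then $c_0$ small, proves (b). □

### Proof of Theorem 2

Let $\mathcal B_+$ and $\mathcal B_-$ be the boxes of side $0.03$ with lowest corners $(0.4,0.6,0.5,\dots,0.5)$ and $(0.6,0.4,0.5,\dots,0.5)$. A point within $0.05$ of $\mathcal B_+$ and a point within $0.05$ of $\mathcal B_-$ are incomparable. So every curve stays at distance at least $0.05$ from one of the two boxes.

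In each model below, $H_1$ is the identity. The curve $\mathcal C$ follows the diagonal outside $[0.1,1]^m$, contains a prescribed arc in $\mathcal B_\pm$, and is linear in between. The $H_i$ are then bi-Lipschitz, with absolute constants.

The marginal densities of $P$ will lie between $1/2$ and $C$ on $[0,1]$, and vanish elsewhere. We may thus project $\hat{\mathcal C}$ onto the cube, after which

$$\operatorname{dist}(F(x),F(\hat{\mathcal C}))\ge\tfrac12\operatorname{dist}(x,\hat{\mathcal C})\qquad\text{for }x\in[0,1]^m.$$

The densities $\phi_i$ of the $\Phi_i$ also lie between two positive constants on $[0,1]$. Hence $\phi_i\ge\rho\bar\phi$ for some constant $\rho\in(0,1)$, where $\bar\phi$ is their average. Each $\phi_i$ is then a mixture of the $m$ densities $(\phi_l-\rho\bar\phi)/(1-\rho)$, with weights at least $\rho/m$. This accounts for the last assertion of the theorem.

*The term $\sigma$.* For $\sigma>0$ and shifts $\zeta_i\in[0,1]$, let $\mu^\sigma$ be the law of

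$$x^0+\frac1{100}\Big(x,\ x+\zeta_2+\frac{\sigma e_2}m,\ \dots,\ x+\zeta_m+\frac{\sigma e_m}m\Big).$$

Here $x,e_2,\dots,e_m$ are independent and uniform on $[0,1]$, and $x^0$ is the lowest corner of $\mathcal B_\pm$. The prescribed arc is the segment with all $e_i=0$. The law $\mu^\sigma$ has density at most $C\sigma^{1-m}$ and lies within $\sigma/100$ of this segment.

Take $Q=\mathrm U$ and $\Lambda=\mu^\sigma$. Then $F$ is $100$-Lipschitz, so A2 holds. For $c$ small, the $c\sigma$-neighborhood of any curve has $\mu^\sigma$-mass at most $1/2$. Every curve therefore has loss at least $c\sigma/4$.

*The term $k^*/k$.* Let $\varepsilon_1=\min(\varepsilon,c_1k^*/n)$, with $c_1$ small, and let $\mu_0$ be uniform on the diagonal of $[0,0.1]^m$. For each sign we take a random probability $\mu$ in $\mathcal B_\pm$ and set

$$\Lambda=\frac{\varepsilon_1}\varepsilon\mu+\Big(1-\frac{\varepsilon_1}\varepsilon\Big)\mu_0,\qquad P_0=(1-\varepsilon+\varepsilon_1)\mathrm U+(\varepsilon-\varepsilon_1)\mu_0 .$$

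For small noise, let $Q=\mathrm U$ and take $\mu$ from Proposition 2. Then A2 holds even with $\sigma=0$. Condition on the genes drawn from $\mu_0$, and apply part (a) to the others with $\varepsilon'=\varepsilon_1/(1-\varepsilon+\varepsilon_1)\le2\varepsilon_1$. The law of the data is within $1/4$ of $P_0^{\otimes n}$.

For large noise, let $\mu=\mu^\sigma$ with independent uniform shifts $\zeta_i$, and put

$$Q=\frac{(1-\varepsilon+\varepsilon_1)\mathrm U-\varepsilon_1\mu}{1-\varepsilon}.$$

Since $\varepsilon_1\le c_1\sigma^{m-1}$, the density of $Q$ is within $Cc_1$ of $1$. So A1 holds for $c_1$ small, because $B>1$. Here $P=P_0$ exactly, and A2 holds as before.

In both cases, the laws of the data for the two signs are within $1/2$ of each other. For at least one sign, $\hat{\mathcal C}$ therefore misses the corresponding box by $0.05$ with probability at least $1/4$. The loss is then at least $0.025\,\varepsilon_1/\varepsilon\ge c\min(1,k^*/k)$. Together with the bound of order $\sigma$, this proves the theorem. □

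### Proof of Corollary 1

Condition (i) forces $\sigma\to0$, since $k\le n$. Theorems 1 and 2 then show that (i) and (ii) are equivalent.

Assume (i). Let $\hat F=G\circ F$ be the vector of empirical distribution functions, put $\rho_n=(\tau+k^*/k)^{1/2}$, and define

$$S_n=\{x:\operatorname{dist}(\hat F(x),\hat F(\hat{\mathcal C}))\le\rho_n\}.$$

By (A.1), Theorem 1 and Markov's inequality, $\mathbf E\Lambda(S_n^c)\le C\rho_n$. By (A.1) and A1, $\mathbf EQ(S_n)\le C\rho_n^{m-1}+n^{-2}$. This proves (iii).

Conversely, assume (iii) and suppose that $k/k^*$ is bounded along a subsequence. In the last construction of the preceding proof, $\varepsilon_1/\varepsilon$ is then bounded below, so $\mathbf E\,\mu(S_n)\to1$. Since $Q\ge\mathrm U/2$, we also have $\mathbf E\,\mathrm U(S_n)\to0$.

For small noise, this contradicts Proposition 2(b), applied conditionally on the genes drawn from $\mu_0$. For large noise, the data are independent of the shifts, and $\mathbf E\mu$ has a bounded density. Hence $\mathbf E\,\mu(S_n)\le C\,\mathbf E\,\mathrm U(S_n)\to0$, again a contradiction. □
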